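# Weak Equivalence and the Transfer of Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether generalization passes from a uniformly stable learning algorithm to the algorithms weakly equivalent to it, which follow the same regularization path with a data-dependent parameter. For minimizers of a bounded loss plus a penalty, we show that it does whenever the stability coefficient $\beta$ is $o(1/\sqrt{\log n})$. No convexity or continuity is needed, and the rate $n^{-1/2}$ is preserved when $\beta=O(1/n)$. As a case study, we construct minimizers with $\beta$ of order $\sqrt{\log\log n/\log n}$ for which the transfer fails.

## 1 Introduction

A regularized learning algorithm produces a whole path of hypotheses, one for each value of a parameter $\lambda$. Audiffren and Kadri [1] call two such algorithms *weakly equivalent* when, on each training set, their paths agree up to a change of parameter. They observed that this relation does not preserve uniform stability [2], as Rifkin [3] had found for Tikhonov and Ivanov regularization. They gave Lipschitz conditions under which stability is preserved, and left the transfer of generalization for future work.

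Can a change of parameter make a stable algorithm overfit? There are two trivial ways. The first is to move $\lambda$ to values where the algorithm is not stable at the current sample size. The second is to use a path that has nothing to do with learning. For instance, a path that ignores the data is perfectly stable, and its losses may run through the indicators of all cofinite subsets of $[0,1]$. Under the uniform distribution, some $\lambda$ then has training error $0$ and risk $1$.

The substantive case is that of an algorithm which minimizes a penalized empirical risk and is stable at the parameter selected. We show that such a path cannot be arbitrary: stability in the data forces it to be almost monotone in $\lambda$.

Our contributions are as follows. **1)** We derive two structural properties of minimizers from stability alone (Section 3). **2)** We prove a generalization bound that holds for all $\lambda>0$ simultaneously, and hence for every weakly equivalent algorithm. We also give a criterion for the transfer of stability (Section 4). **3)** We prove lower bounds. They locate the critical stability at $1/\sqrt{\log n}$, up to a factor $\sqrt{\log\log n}$. They also show that the worst generalization gap has exact order $\sqrt{\log(2n\beta)/n}$ for $1/n\le\beta\le1/(\sqrt n\log n)$ (Section 5).

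## 2 Notations and Background

Let $\mathcal Z$ be the space of examples, $\mathcal H$ any set of hypotheses, $\ell:\mathcal H\times\mathcal Z\to[0,1]$ a loss, and $\Omega:\mathcal H\to\mathbb R$ a penalty. Write $\ell_h=\ell(h,\cdot)$. A training set $Z$ is a finite multiset, and $Z^i$ is $Z$ without its $i$-th example. We write $Pf$ and $P_Zf$ for the means of $f$ under the data distribution and on $Z$, and $\operatorname{osc}f=\sup f-\inf f$.

Throughout, $n\ge4$, and $c,C$ are positive universal constants. Functions and suprema are assumed measurable, which is automatic if $\mathcal Z$ is countable.

**Definition 2.1 (Regularized Minimizer).** A regularized minimizer is a map $\mathbf A$ such that
$$\mathbf A(\lambda,Z)\in\arg\min_{h\in\mathcal H}\ P_Z\ell_h+\lambda\Omega(h),\qquad\lambda>0.$$
Its loss function is $f_{\lambda,Z}=\ell_{\mathbf A(\lambda,Z)}$, and its generalization gap is $G(\lambda,Z)=(P-P_Z)f_{\lambda,Z}$.

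**Definition 2.2 (Stability Coefficient).** We denote by $\beta_n(\lambda)$ the smallest $\beta\ge1/n$ such that $\|f_{\lambda,Z}-f_{\lambda,Z^i}\|_\infty\le\beta$ for all $Z$ with $n/2\le|Z|\le n$ and all $i$.

**Definition 2.3 (Weak Equivalence [1]).** An algorithm $\mathbf B$ is weakly equivalent to $\mathbf A$ if $\mathbf B(\lambda,Z)=\mathbf A(\Phi(\lambda,Z),Z)$, where each $\Phi(\cdot,Z)$ is a bijection of $(0,\infty)$.

For a fixed $\lambda$, the consequences of stability are well understood. Improving on [2, 4, 5], Nguyen-Cung and Nguyen [6] proved that a $\beta$-stable algorithm has, with probability $1-\delta$, a gap of order at most
$$\beta\log(1/\delta)+\sqrt{\log(1/\delta)/n}.\tag{1}$$
This is optimal for general stable algorithms [7, 8].

One could try to cover a path by applying (1) on a grid. However, grids such as those of [9] rely on curvature assumptions. Moreover, a grid of polynomial size gives $\beta\log n+\sqrt{\log n/n}$, which requires $\beta=o(1/\log n)$ and loses a logarithm at $\beta=1/n$. A path is also a stable hypothesis set in the sense of Foster et al. [10]. Their stability bounds need either a complexity estimate together with $\beta=o(n^{-1/2})$, or a small diameter or cross-validation stability. Neither is given here. To our knowledge, no bound along the whole path has been derived from stability alone.

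## 3 Stable Minimizers and Their Regularization Paths

In this section, we fix $\beta\in[1/n,1]$ and let $\Lambda=\{\lambda:\beta_n(\lambda)\le\beta\}$. This set need not be bounded or connected. The letter $W$ denotes a training set of size $N\in[n/2,n]$. The *excess* of $h$ at $(\lambda,W)$ is the amount by which $P_W\ell_h+\lambda\Omega(h)$ exceeds its minimum.

Growth conditions on the objective are a standard route to stability [2, 11]. Our first lemma goes in the opposite direction. It is a discrete, one-sided form of the duality between smoothness and strong convexity.

**Lemma 3.1.** *Let $\lambda\in\Lambda$, let $h$ have excess $\varepsilon$ at $(\lambda,W)$, and put $u=f_{\lambda,W}-\ell_h$. For all $z\in\mathcal Z$ and all real $s\ge1$,*
$$u(z)-P_Wu\le n\varepsilon/s+8\beta s.$$

*Proof.* If $s>N$, the right side exceeds $4$ and there is nothing to prove. Otherwise let $k=\lceil s\rceil\le N$. Let $R$ be the objective at $(\lambda,W)$, and let $h_0=\mathbf A(\lambda,W)$.

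For a set $I$ of $k$ positions, replace the examples $z_i$, $i\in I$, by copies of $z$, and let $h_I$ be the resulting output. It minimizes $NR+V_I$, where
$$V_I(g)=\sum_{i\in I}\big(\ell_g(z)-\ell_g(z_i)\big).$$
One replacement changes the output loss by at most $2\beta$, so $\|\ell_{h_I}-\ell_{h_0}\|_\infty\le2k\beta$. Hence
$$NR(h)+V_I(h)\ge NR(h_I)+V_I(h_I)\ge NR(h_0)+V_I(h_0)-4k^2\beta.$$
Averaging over $I$ gives $k(u(z)-P_Wu)\le N\varepsilon+4k^2\beta$. Divide by $k$ and use $s\le k\le2s$. ∎

**Random deletions.** Deleting $b$ examples changes the loss of a stable algorithm by at most $b\beta$. For a minimizer, random deletions cost only the order of $\sqrt b\,\beta$.

**Lemma 3.2.** *Let $\lambda\in\Lambda$ and $1\le b\le N-n/2$. Let $W'$ be obtained from $W$ by deleting a uniformly random set $S$ of $b$ examples. Then*
$$\mathbb E\operatorname{osc}(f_{\lambda,W}-f_{\lambda,W'})\le20\beta\sqrt b.$$

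*Proof.* Omit $\lambda$ and put $u=f_W-f_{W'}$. Let $\varepsilon,\varepsilon'$ be the excesses of the two outputs, each on the other training set. The penalties cancel in their sum, so
$$\Delta:=\varepsilon+\varepsilon'=P_{W'}u-P_Wu\ge0.$$
Apply Lemma 3.1 to $u$ on $W$ and to $-u$ on $W'$, and add:
$$\operatorname{osc}u\le-\Delta+n\Delta/s+16\beta s\le n\Delta/s+16\beta s.$$
Since $\mathbb EP_{W'}f_W=P_Wf_W$,
$$\mathbb E\Delta=\mathbb E(P_W-P_{W'})f_{W'}=\frac bN\,\mathbb E(P_S-P_{W'})f_{W'}.$$
Pick uniform positions $i$ in $S$ and $j$ in $W'$, and let $W''$ be $W'$ with $z_j$ replaced by $z_i$. The pairs $(W'',z_i)$ and $(W',z_j)$ have the same law. The last expectation therefore equals $\mathbb E[f_{W'}(z_i)-f_{W''}(z_i)]$, which is at most $2\beta$. Thus $n\,\mathbb E\Delta\le4\beta b$, and we take $s=\sqrt b$. ∎

**Monotonicity of the path.** We now vary $\lambda$ and keep the training set fixed.

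**Definition 3.3 (Almost Monotone Family).** A family of functions $\varphi_\lambda:\mathcal Z\to[-1,1]$, $\lambda\in\Lambda$, is almost monotone if there is a nondecreasing $r:\Lambda\to[0,1]$ such that, pointwise,
$$\varphi_{\lambda'}\le\varphi_\lambda+n(r_\lambda-r_{\lambda'})/s+8\beta s\qquad\text{for all }\lambda'\le\lambda,\ s\ge1.\tag{2}$$

An average of almost monotone families is almost monotone.

**Lemma 3.4.** *The centered losses $\varphi_{\lambda,W}=f_{\lambda,W}-P_Wf_{\lambda,W}$ form an almost monotone family.*

*Proof.* Put $r_\lambda=P_Wf_{\lambda,W}$. Let $h,h'$ be the outputs at $\lambda>\lambda'$. Adding their optimality inequalities gives $\Omega(h)\le\Omega(h')$. The excess of $h$ at $(\lambda',W)$ therefore satisfies
$$0\le\varepsilon=r_\lambda-r_{\lambda'}-\lambda'\big(\Omega(h')-\Omega(h)\big)\le r_\lambda-r_{\lambda'}.\tag{3}$$
So $r$ is nondecreasing, and Lemma 3.1 at $\lambda'$ gives (2). ∎

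## 4 Consequences for Weakly Equivalent Algorithms

**Transfer of generalization.** An almost monotone family satisfies a uniform law of large numbers on fresh data, up to an error of order $\beta$. Below, $\|\cdot\|_p$ is the $L_p$ norm of a random variable.

**Lemma 4.1.** *Let $\varphi,\varphi'$ be fixed almost monotone families, let $S\sim P^b$, and let $p\ge1$. Then*
$$\Big\|\sup_{\lambda\in\Lambda}|(P-P_S)\varphi_\lambda|\Big\|_p\le C\beta+C\sqrt{\frac{p+\log(n\beta)}b}.\tag{4}$$
*If $\|\varphi_\lambda-\varphi'_\lambda\|_\infty\le a$ for all $\lambda\in\Lambda$, then*
$$\Big\|\sup_{\lambda\in\Lambda}|(P-P_S)(\varphi_\lambda-\varphi'_\lambda)|\Big\|_p\le C\beta+Ca\sqrt{\frac{p+\log n}b}.\tag{5}$$

*Proof.* See Appendix A. ∎

It remains to pass from fresh data to the training set itself. Let $\psi(x)=x\log(e+1/x)$. This function is increasing, tends to $0$ at $0$, and satisfies $\psi(ax)\le a\psi(x)$ for $a\ge1$.

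**Theorem 1.** *Let $\mathbf A$ be a regularized minimizer and $Z\sim P^n$. For $\beta\in[1/n,1]$ and $p\ge1$,*
$$\Big\|\sup_{\lambda:\,\beta_n(\lambda)\le\beta}|G(\lambda,Z)|\Big\|_p\le C\psi\big(\beta\sqrt{p+\log n}\big)+C\sqrt{\frac{p+\log(n\beta)}n}.\tag{6}$$
*Moreover, for $0<\delta\le1/2$, with probability at least $1-\delta$, all $\lambda>0$ satisfy*
$$|G(\lambda,Z)|\le C\psi\Big(\beta_n(\lambda)\sqrt{\log(n/\delta)}\Big)+C\sqrt{\frac{\log(n\beta_n(\lambda)/\delta)}n}.\tag{7}$$

*Proof.* As in [4, 5], we work across a sequence of scales. Here the scales are nested hold-out sets, and Lemma 3.2 controls the increments.

Put $L=p+\log n$. If $\beta\sqrt L\ge1/4$ or $L\ge n/8$, then (6) follows from $|G|\le1$. Otherwise set $b_j=2^j\lceil L\rceil$, and let $J$ be the largest index with $b_J\le\min(n/2,\beta^{-2})$. Then
$$1\le J\le\log_2\frac1{\beta^2L},\qquad\frac1{b_J}\le\frac4n+2\beta^2.\tag{8}$$

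Order $Z$ as $z_1,\dots,z_n$. Let $W_j$ consist of the first $n-b_j$ examples and $S_j$ of the last $b_j$. For $j<J$, let $\varphi'_{\lambda,j}$ be the average of $\varphi_{\lambda,W'}$ over all $W'$ obtained by deleting $b_j$ examples from $W_j$. Define
$$d_{\lambda,j}=\varphi_{\lambda,W_j}-\varphi'_{\lambda,j}\quad(j<J),\qquad d_{\lambda,J}=\varphi_{\lambda,W_J}.$$
With $u=f_{\lambda,W_j}-f_{\lambda,W'}$, we have
$$\varphi_{\lambda,W_j}-\varphi_{\lambda,W'}=(u-P_{W'}u)+(P_{W'}-P_{W_j})f_{\lambda,W_j}.$$
The last term averages to zero over $W'$. Lemma 3.2 thus gives
$$\|d_{\lambda,j}\|_\infty\le20\beta\sqrt{b_j}\qquad(j<J,\ \lambda\in\Lambda).\tag{9}$$

Let $\operatorname{Av}$ denote the average over the $n!$ orderings of $Z$, and write $Qf=Pf-f(z_n)$. Then $G(\lambda,Z)=\operatorname{Av}Qf_{\lambda,Z}$. Since $|Qf|\le\operatorname{osc}f$, Lemma 3.2 yields
$$|G(\lambda,Z)-\operatorname{Av}Q\varphi_{\lambda,W_0}|\le20\beta\sqrt{b_0}.$$
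Now expand
$$\varphi_{\lambda,W_0}=\sum_{j<J}(\varphi_{\lambda,W_j}-\varphi_{\lambda,W_{j+1}})+\varphi_{\lambda,W_J}.$$
Averaging over the orderings of the first $n-b_j$ positions turns the $j$-th difference into $d_{\lambda,j}$ and leaves $Q$ unchanged. Averaging over the orderings of the last $b_j$ positions turns $Q$ into $P-P_{S_j}$ and leaves $d_{\lambda,j}$ unchanged. Therefore
$$\sup_{\lambda\in\Lambda}|G(\lambda,Z)|\le20\beta\sqrt{b_0}+\sum_{j=0}^J\operatorname{Av}\,\sup_{\lambda\in\Lambda}|(P-P_{S_j})d_{\lambda,j}|.$$

Take $L_p$ norms. Every ordering has law $P^n$, so Minkowski's inequality removes $\operatorname{Av}$. Given $W_j$, the sample $S_j$ has law $P^{b_j}$, while the families $\varphi_{\lambda,W_j}$ and $\varphi'_{\lambda,j}$ are fixed and almost monotone.

By (5) and (9), each term with $j<J$ contributes at most $C\beta\sqrt L$. By (4) and (8), the last term contributes at most $C\beta\sqrt L+C\sqrt{(p+\log(n\beta))/n}$. The bound on $J$ gives (6).

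For (7), apply (6) and Markov's inequality for $i=0,\dots,\lceil\log_2n\rceil$, with $\beta=\min(1,2^i/n)$ and $p=\log(2^{i+1}/\delta)$. The failure probabilities $e^{-p}$ sum to at most $\delta$. For each $\lambda$, use the least $i$ with $2^i\ge n\beta_n(\lambda)$. ∎

Since (7) holds for all $\lambda$ at once, we may substitute $\Phi(\lambda,Z)$ for $\lambda$.

**Corollary 4.2.** *Let $\mathbf B$ be weakly equivalent to a regularized minimizer $\mathbf A$, and fix $\lambda$. Let $\hat\beta_n=\beta_n(\Phi(\lambda,Z))$ be the stability coefficient of $\mathbf A$ at the selected parameter.*

1. *If $\hat\beta_n\sqrt{\log n}\to0$ in probability, the generalization gap of $\mathbf B(\lambda,Z)$ tends to $0$ in probability.*
2. *If $\hat\beta_n=O_P(1/n)$, this gap is $O_P(n^{-1/2})$.*

No regularity of $\Phi$ is used, and $\mathbf B$ need not be stable.

**Example.** Let $\mathcal H$ be the unit ball of a Hilbert space, let $\ell$ be convex and $1$-Lipschitz in $h$, and take $\Omega(h)=\|h\|^2$. Uniform convergence over $\mathcal H$ can fail [12], but the usual strong convexity argument [2] gives $\beta_n(\lambda)\le\max(1,2/\lambda)/n$. Hence every tuning rule with $n\hat\lambda/\sqrt{\log n}\to\infty$ generalizes.

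Consider also the $m$-power penalty $\lambda\|h\|^m$ of [1], with $0<m\le2$. Bounding the concave function $x^{m/2}$ by its tangent at $\|h\|^2$ shows that any nonzero minimizer $h$ equals $\mathbf A(\hat\lambda,Z)$, where $\hat\lambda=\frac{m\lambda}2\|h\|^{m-2}\ge\frac{m\lambda}2$. Its gap is therefore $O_P(n^{-1/2})$, including in the nonconvex range $m<1$.

**Transfer of stability.** Lemma 3.1 also gives a criterion that needs neither of the Lipschitz assumptions of [1].

**Proposition 4.3.** *Let $|Z|=n$, and let $\lambda,\lambda'\in\Lambda$ satisfy $\max(\lambda/\lambda',\lambda'/\lambda)\le1+\kappa$. Put $\rho=|P_Zf_{\lambda,Z}-P_{Z^i}f_{\lambda',Z^i}|$. Then*
$$\rho-\frac1n\le\|f_{\lambda,Z}-f_{\lambda',Z^i}\|_\infty\le\rho+C\beta+C\sqrt{\kappa n\beta(\rho+\beta)}.$$

*Proof.* The first inequality holds because $|(P_Z-P_{Z^i})f|\le1/n$ when $0\le f\le1$.

For the second, put $u=f_{\lambda,Z}-f_{\lambda',Z}$ and $\Delta=|P_Zu|$, so that $\Delta\le\rho+2\beta$. Let $h,h'$ be the two outputs on $Z$. Their excesses, each at the other parameter, sum to $|\lambda-\lambda'|\,|\Omega(h)-\Omega(h')|$. By (3), this is at most $\kappa\Delta$. Two applications of Lemma 3.1 give $\operatorname{osc}u\le n\kappa\Delta/s+16\beta s$. Take $s=1+\sqrt{n\kappa\Delta/\beta}$, and use $\|u\|_\infty\le\Delta+\operatorname{osc}u$ and $\|f_{\lambda',Z}-f_{\lambda',Z^i}\|_\infty\le\beta$. ∎

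Suppose that $\Phi$ selects parameters where $\beta_n=O(1/n)$, and that it changes by a bounded factor when an example is deleted. Then $\mathbf B$ is uniformly stable if and only if the largest change of its training error under one deletion tends to $0$.

## 5 Case Study: A Stable Path That Overfits

**Notation.** Let $\Gamma(n,\beta)$ be the supremum of the expected absolute gap of $\mathbf B(1,Z)$, with $Z\sim P^n$. The supremum ranges over all distributions $P$, all regularized minimizers $\mathbf A$ with $\beta_n(\lambda)\le\beta$ for every $\lambda>0$, and all $\mathbf B$ weakly equivalent to $\mathbf A$. In this section, *$\sigma$-stable* means that one deletion changes the loss by at most $\sigma$, at all sample sizes in $[n/2,n]$.

**Theorem 2.** *For all sufficiently large $n$ and all $\beta\in[1/n,1]$,*
$$c\min\Big(1,\beta\sqrt{\tfrac{\log n}{\log\log n}}\Big)+c\sqrt{\tfrac{\log(2n\beta)}n}\ \le\ \Gamma(n,\beta)\ \le\ C\psi\big(\beta\sqrt{\log n}\big)+C\sqrt{\tfrac{\log(2n\beta)}n}.$$
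*The lower bound holds even if $\lambda\le\Phi(\lambda,Z)\le2\lambda$ is imposed.*

In particular, $\Gamma(n,(\log n)^{-\alpha})$ tends to $0$ for $\alpha>1/2$ and is bounded away from $0$ for $0<\alpha<1/2$. For $\beta\le1/(\sqrt n\log n)$, the second term dominates on both sides, so $\Gamma(n,\beta)\asymp\sqrt{\log(2n\beta)/n}$.

The upper bound is (6) with $p=1$. For the lower bound, we build a minimizer that overfits with small probability, and then place independent copies of it along a path.

### 5.1 A Minimizer That Rarely Overfits

**Proposition 5.1.** *For all sufficiently large $n$, there are a distribution, a loss in $[0,1]$, and an exact empirical risk minimizer that is $C\sqrt{\log\log n/\log n}$-stable and has gap at least $1/27$ with probability at least $n^{-1/10}$.*

*Proof.* See Appendix B. ∎

The construction uses exponentially many independent features, one of which may look good by chance, as in [12]. Dewasurendra [7] turns such a rare feature into a large gap for a general stable algorithm. The additional difficulty here is that the algorithm must minimize an empirical risk exactly, and must stay stable when many features tie. We add hypotheses that memorize the sample with a small amplitude. They prevent more than $O(\log n)$ features from being active together, and smoothing over the active features costs only a factor $\log\log n$.

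### 5.2 Placing Copies Along a Path

**Lemma 5.2.** *Let $E$ be a $\sigma$-stable empirical risk minimizer for a loss $g\in[0,1]$ on $\mathcal Z_0$, with data distribution $P_0$. Let $K\ge1$ be an integer with $100K^5\le n$. Take $\mathcal Z=\mathcal Z_0^K$ and $P=P_0^K$, and let $G_j$ be the gap of $E$ trained on the $j$-th coordinates of $Z$.*

*There is a regularized minimizer that is $(\sigma+16K^3/n)$-stable at every $\lambda>0$ and satisfies, with probability at least $0.99$,*
$$\max_{j\le K}|G(\lambda_j,Z)|\ge\tfrac1{12}\max_{j\le K}|G_j|,\qquad\text{where }\lambda_j=1+j/K.$$

*Proof.* Put $\eta=4K^3$. A hypothesis is $h=(w,h_1,\dots,h_K)$, where $w$ is a probability vector and the $h_j$ are hypotheses for $g$. Define
$$6\,\ell(h,z)=\sum_jw_j\big(g(h_j,z^{(j)})+\lambda_j^2\big)+\frac1\eta\sum_jw_j\log(Kw_j),\qquad3\,\Omega(h)=\sum_jw_j(2-\lambda_j).$$
Then $0\le\ell\le1$. Let $v_j$ be the minimal empirical risk for $g$ on the $j$-th coordinates. The objective is minimized by taking $h_j$ to be the output of $E$ on these coordinates, and
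$$w_j\propto\exp\big(-\eta[v_j+(\lambda-\lambda_j)^2]\big).$$

One deletion changes each $v_j$ by at most $2/n$. Along the segment between the two vectors $v$, the weights satisfy $|\dot w_j|\le(4\eta/n)w_j$. So $w$ changes by at most $4\eta/n$ in $\ell_1$. The derivative of the entropy term is $\eta^{-1}\sum_j\dot w_j\log w_j$, so this term changes by at most $4\log K/n\le4\eta/n$. Altogether $6\ell$ changes by at most $\sigma+24\eta/n$, which proves the stability claim.

The $v_j$ have a common mean and bounded differences $1/n$. By McDiarmid's inequality, all of them lie within $1/(4K^2)$ of this mean, except with probability $2Ke^{-n/(8K^4)}\le0.01$. On this event, at $\lambda=\lambda_j$ we have $w_i\le e^{-2K}w_j$ for $i\ne j$, and hence $w_j\ge3/4$. Since $G(\lambda_j,Z)=\frac16\sum_iw_iG_i$, it suffices to choose $j$ maximizing $|G_j|$. ∎

*Proof of the lower bound in Theorem 2.* In Lemma 5.2, let $\hat\lambda(Z)$ maximize $|G(\lambda_j,Z)|$ over the $\lambda_j$, and set $\Phi(\lambda,Z)=\lambda\hat\lambda(Z)$. This defines a weakly equivalent algorithm with $\lambda\le\Phi\le2\lambda$. Note that multiplying $\ell$ and $\Omega$ by a constant in $(0,1]$ preserves the minimizers and scales both the stability and the gap.

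For the first term, take $E$ from Proposition 5.1 and $K=\lceil n^{1/10}\rceil$. The $G_j$ are independent, so $\max_jG_j\ge1/27$ with probability at least $1-1/e$. We obtain an expected absolute gap of at least $c$, with stability at most $\beta_0=C\sqrt{\log\log n/\log n}$. Now scale by $\min(1,\beta/\beta_0)$.

For the second term, let $E$ have a single hypothesis, whose loss is a fair bit, so that $\sigma=0$. Take $K=\max(1,\lfloor(n\beta/100)^{1/5}\rfloor)$. The stability is at most $16\beta$. The standard lower bound on binomial tails gives $\max_j|G_j|\ge c\sqrt{\log(2K)/n}$ with probability at least $1/2$. Since $\log(2K)\ge c\log(2n\beta)$, scaling by $1/16$ gives this term.

Finally, the larger of the two lower bounds is at least their average. ∎

## 6 Conclusion

For regularized minimizers, weak equivalence preserves generalization in a wide range where it need not preserve stability. It suffices that the original algorithm have stability $o(1/\sqrt{\log n})$ at the selected parameter, and the exponent $1/2$ cannot be lowered.

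We have not closed the factor $\sqrt{\log\log n}$ in this threshold, and we do not know whether the logarithm in $\psi$ is necessary. Our lower bounds use a separate learning problem for each $n$. It would also be interesting to find the threshold for the Hilbert norm penalty with convex Lipschitz losses.

## A Proof of Lemma 4.1

A *bracket* is the set of functions lying between two given functions, its endpoints. Its width is the norm of their difference.

**Construction of brackets.** Define
$$\tilde\varphi_\lambda=\sup_{\lambda'\in\Lambda,\ \lambda'\le\lambda}\big[\varphi_{\lambda'}-n(r_\lambda-r_{\lambda'})\big].$$
By (2) with $s=1$, we have $\varphi_\lambda\le\tilde\varphi_\lambda\le\min(1,\varphi_\lambda+8\beta)$. Also, $\tilde\varphi_\lambda+nr_\lambda$ is nondecreasing in $\lambda$. For $0<\varepsilon\le1$ and $\lambda'\le\lambda$, it follows that
$$\tilde\varphi_{\lambda'}\le\tilde\varphi_\lambda+\frac{n\beta}\varepsilon(r_\lambda-r_{\lambda'})+16\varepsilon.$$
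Indeed, use (2) with $s=\varepsilon/\beta$ if $\varepsilon\ge\beta$, and the exact monotonicity if $\varepsilon<\beta$.

Partition $\Lambda$ into at most $6n\beta/\varepsilon^3$ cells, on each of which $r_\lambda$ varies by at most $\varepsilon^2/(n\beta)$ and $P\tilde\varphi_\lambda$ varies by at most $\varepsilon$. Within a cell, $\tilde\varphi_{\lambda'}\le\tilde\varphi_\lambda+17\varepsilon$ whenever $\lambda'\le\lambda$.

In each cell, choose sequences $\lambda_i^-,\lambda_i^+$ such that every element of the cell eventually lies in $[\lambda_i^-,\lambda_i^+]$. All functions of the cell then lie between
$$\limsup_i\tilde\varphi_{\lambda_i^-}-17\varepsilon\qquad\text{and}\qquad\liminf_i\tilde\varphi_{\lambda_i^+}+17\varepsilon.$$
By Fatou's lemma, this bracket has $L_1(P)$ width at most $35\varepsilon$. We truncate its endpoints to $[-1,1]$.

**Proof of (4).** These brackets have $L_2(P)$ width at most $\sqrt{70\varepsilon}$. So the number $N_{[\,]}(x)$ of brackets of $L_2(P)$ width $x\le1$ needed to cover $\tilde\varphi$ is at most $Cn\beta/x^6$. For a class bounded by $1$, the bracketing maximal inequality [13, Theorem 2.14.2] states that
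$$\mathbb E\sup_\lambda|(P-P_S)\tilde\varphi_\lambda|\le\frac C{\sqrt b}\int_0^1\sqrt{1+\log N_{[\,]}(x)}\,dx.$$
The right side is at most $C\sqrt{(1+\log(n\beta))/b}$. The supremum has bounded differences $2/b$, so its $L_p$ norm exceeds its mean by at most $C\sqrt{p/b}$. Returning from $\tilde\varphi$ to $\varphi$ costs at most $8\beta$.

**Proof of (5).** Take $\varepsilon=\beta$ and decrease the lower endpoints by $8\beta$. This covers each of $\varphi,\varphi'$ by at most $6n^3$ brackets of $L_1(P)$ width at most $43\beta$. The differences $\varphi_\lambda-\varphi'_\lambda$ are then covered by at most $36n^6$ brackets of width at most $86\beta$, whose endpoints we truncate to $[-a,a]$.

The supremum in (5) is at most $86\beta$ plus the largest value of $|(P-P_S)f|$ over these endpoints $f$. Hoeffding's inequality and a union bound give (5). ∎

## B Proof of Proposition 5.1

**Parameters.** Set
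$$k=\lceil3\log_2n\rceil,\quad t=\Big\lfloor\sqrt{\tfrac{\log n}{80\log(2k)}}\Big\rfloor,\quad D=\lceil t\log(2k)\rceil,\quad q=1+\tfrac1{\log(2k)},\quad r=\lfloor4^{-t}n/2\rfloor.$$
As $n\to\infty$, we have $t\to\infty$ and $r=n^{1-o(1)}$. We may thus assume that $t\ge72$, $2D\le r\le n/t$, $r\ge4^{-t}n/4$ and $4^{-2tD}\ge n^{-1/20}$.

Let $F$ be the distribution function of $\mathrm{Bin}(n,1/2)$, and put $M=\lfloor1/F(r)\rfloor$. Then $1/2\le MF(r)\le1$, and Hoeffding's inequality gives $M\ge e^{n/8}/2$.

The ratio $\binom n{u-1}/\binom nu=u/(n-u+1)$ is at most $4^{-t}$ for $1\le u\le r$. It is at least $4^{-2t}$ for $r/2\le u\le r$. In particular, $\binom nr2^{-n}\ge F(r)/2$. For integers $d\ge0$, it follows that
$$MF(r-d)\le4^{-td},\qquad MF(r-D)\ge\tfrac14\,4^{-2tD}\ge\tfrac14\,n^{-1/20}.\tag{10}$$

**The learning problem.** Examples are uniform on $\mathcal Z_0=\{0,1\}^M$, and $\pi_j(z)$ denotes the $j$-th bit of $z$. For $T\subseteq\mathcal Z_0$, let $\theta(T)\in[0,r]$ be the positive part of the $k$-th largest of the $M$ numbers $r-\sum_{z\in T}\pi_j(z)$.

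A hypothesis is a pair $(w,T)$ with $w\in\mathbb R_+^M$, $\|w\|_1\le1$ and $T\subseteq\mathcal Z_0$. Its loss is
$$g((w,T),z)=\sum_jw_j\Big(\pi_j(z)-\frac rn\Big)+(1-\|w\|_1)\Big(\frac{\mathbf 1\{z\notin T\}}t-\frac{\theta(T)}n\Big)+\frac D{2n}\|w\|_q^2.\tag{11}$$
It takes values in $[-1,2]$. At the end we replace it by $(g+1)/3$.

For a training set $Z$, define
$$x_j=r-nP_Z\pi_j,\qquad\tau=\max_T\Big[\theta(T)-\frac ntP_Z\mathbf 1_{T^c}\Big],\qquad y_j=x_j-\tau.$$
The empirical risk is minimized by taking a set $T$ that attains $\tau$, chosen by a fixed rule, together with the unique feasible $w$ that maximizes
$$\langle w,y\rangle-\tfrac D2\|w\|_q^2.\tag{12}$$
This is our algorithm. Note that $w_j=0$ whenever $y_j\le0$.

**Stability.** Let $|Z|\le n$, and let $T_Z$ be the set of distinct examples in $Z$. Then $x_j\le r-\sum_{z\in T_Z}\pi_j(z)$ and $\tau\ge\theta(T_Z)\ge0$. Hence fewer than $k$ of the $y_j$ are positive, and $w$ has fewer than $k$ nonzero entries.

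Now let $n/2\le|Z|\le n$, and let $y',w'$ correspond to $Z^i$. The deletion changes each $x_j$ by at most $2$ and $\tau$ by at most $2/t$, so $\|y-y'\|_\infty\le3$. For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [14]. Since $D(q-1)\ge t$, optimality in (12) gives
$$t\|w-w'\|_q^2\le\langle w-w',y-y'\rangle\le3\|w-w'\|_1.$$
The vector $w-w'$ has at most $2k$ nonzero entries, so
$$\|w-w'\|_1\le(2k)^{1-1/q}\|w-w'\|_q\le e\|w-w'\|_q.$$
Thus $\|w-w'\|_1\le3e^2/t$, which bounds the change in the first term of (11). Each of the other two terms is at most $1/t$ in absolute value, for every hypothesis. The algorithm is therefore $C/t$-stable, and $1/t\le C\sqrt{\log\log n/\log n}$.

**Probability that $\tau$ vanishes.** Let $Z$ consist of $n$ independent examples. They are distinct except with probability at most $n^22^{-M}\le n^{-3}$.

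Suppose they are distinct and $\tau>0$. Let $T$ attain $\tau$, let $I=\{i:z_i\in T\}$, and put $a=n-|I|$. Then $\theta(T)>a/t$, so at least $k$ indices $j$ satisfy
$$\sum_{i\in I}\pi_j(z_i)<r-a/t.\tag{13}$$

Fix $I$ and $j$. The $a$ bits outside $I$ all vanish with probability $2^{-a}$, independently of (13). By (10) and the inequality $t(\lfloor a/t\rfloor+1)\ge a+1$, the probability of (13) is at most
$$2^aF(r-\lfloor a/t\rfloor-1)\le2^a4^{-(a+1)}/M\le2^{-(a+1)}/M.$$
These events are independent across $j$. The probability that at least $k$ of them occur is thus at most $2^{-k(a+1)}\le n^{-3(a+1)}$. There are at most $n^a$ sets $I$ for each $a$, so
$$\Pr(\tau>0)\le n^{-3}+\sum_{a\ge0}n^{-2a-3}\le3n^{-3}.$$

**Overfitting.** By (10),
$$\Pr\big(\max_jx_j\ge D\big)=1-(1-F(r-D))^M\ge\tfrac18\,n^{-1/20}.$$
For large $n$, the event that $\tau=0$ and $y^*:=\max_jy_j\ge D$ therefore has probability at least $n^{-1/10}$.

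On this event, a coordinate vector shows that the maximum of (12) is at least $y^*-D/2\ge y^*/2$. This maximum is also at most $y^*\|w\|_1$, so $\|w\|_1\ge1/2$. Every $j$ with $w_j>0$ satisfies $P_Z\pi_j<r/n\le1/4$, whereas $P\pi_j=1/2$. By (11), the gap is at least
$$\frac{\|w\|_1}4-\frac1t\ge\frac19.$$
For the normalized loss $(g+1)/3$, it is at least $1/27$. ∎
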